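\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Gh}{\widehat{G}}
\newcommand{\TP}{T_{\mathrm P}}
\newcommand{\TF}{T_{\mathrm F}}
\newcommand{\Te}{T_{\mathrm e}}

\title{\LARGE \bf A boundary flux determines the long-run optimality gap of truncated backpropagation through time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Truncated backpropagation through time with past and future context has a gradient bias $\epsilon$ that is exponentially small in the context lengths. Existing guarantees suggest that training with small learning rates ends within $O(\epsilon^2)$ of the optimal loss. We determine the gap that is actually attained for nonlinear recurrent models whose state channels can be rescaled, such as diagonal state-space models, and find a first-order term. The two context boundaries induce a state--adjoint flux, which unbalances the input and output weights of each channel and thereby amplifies the sampling noise. Near a nondegenerate minimizer, the long-run average gap equals half the sum of the absolute mean fluxes, up to $O(\epsilon^{4/3})$. This value depends neither on the learning rate nor on the mini-batch size, and a fixed fraction of it survives inverse-square-root learning-rate decay. For linear models with white inputs, the two boundary contributions cancel when the contexts have equal length. In an explicit example, one further context sample on either side increases the gap by an exponentially large factor. Rebalancing the weights after each update restores a second-order gap.
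\end{abstract}

\section{Introduction}

Recurrent models are commonly trained on long sequences by truncated backpropagation through time (TBPTT), which computes each parameter update from a short part of the data \cite{Williams1990}. Schiller and M\"uller \cite{Schiller2026} recently separated the interval whose gradient contributions enter the update from a larger context on which the state and adjoint recursions are run. They proved a two-sided gradient turnpike property: the bias of the update is bounded by a quantity of order $\epsilon$, the sum of two terms that decay exponentially with the past and the future context length.

Under a Polyak--{\L}ojasiewicz (PL) condition, they deduced an optimality gap of order $\epsilon^2$ at every parameter where the expected update vanishes \cite[Cor.~3]{Schiller2026}. This bound improves whenever either context is extended. However, it does not say that training finds such a parameter. We therefore ask: \emph{which gap does the training iteration attain in the long run, and does more context always reduce it?}

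The general theory of biased stochastic gradient descent (SGD) also points to a second-order gap. With uniform smoothness, noise, and PL constants, a constant learning rate $\eta$ gives an error floor $O(\epsilon^2+\eta)$ \cite{Ajalloeian2020}; asymptotic bounds for bounded iterates are derived in \cite{Tadic2017}. For TBPTT, convergence is known under a relative bias bound \cite{Aicher2019} and for growing truncation lengths \cite{Masse2020}, while short windows can cause divergence \cite{Tallec2017}. Regret bounds for minimizers of a burn-in loss are given in \cite{Schiller2026b}. We are not aware of a result that identifies the leading term of the gap attained with a fixed two-sided context.

Many recurrent models, including diagonal state-space models \cite{Gu2022}, have no uniform smoothness constant. The reason is that the input weights of a channel can be scaled up, and its output weights scaled down, without changing the model. Gradient flow conserves the imbalance between the two \cite{Du2018,Kunin2021}, and unbiased sampling noise drives it to an equilibrium \cite{Ziyin2023,Ziyin2024} on the time scale $\eta^{-2}$; compare \cite{Li2022}. In normalized networks, a similar competition between noise and weight decay sets the effective learning rate \cite{Li2020}.

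We show that truncation adds a source term to this balance. For each channel $j$, it is a flux through the ends of the update interval, with mean $\alpha_j^*=O(\epsilon)$ at the minimizer. The flux drives the imbalance to a size of order $|\alpha_j^*|/\eta$, which cancels the benefit of a small learning rate. The resulting average gap is
\begin{equation}\label{eq:intro}
\frac12\sum_j|\alpha_j^*|+O(\epsilon^{4/3}).
\end{equation}
We prove a version of this formula for arbitrary small nonincreasing learning rates, for numbers of iterations up to doubly exponential in the context length. The past and future boundaries enter $\alpha_j^*$ with opposite signs, so extending one context can be harmful. An analytical example exhibits this effect and shows that the first order in \eqref{eq:intro} cannot be improved.

\section{Problem setting}

We first recall the training scheme of \cite{Schiller2026} and then specify the model class.

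\subsubsection*{Notation}
We write $\|\cdot\|$ for Euclidean and induced norms, and $[a,b]$ for a range of integers when $a,b$ are time indices. Expectation over the sampled intervals is $\E$, and $\E_i$ is conditional on the history up to iteration $i$. We write $A\asymp B$ if $A=O(B)$ and $B=O(A)$.

\subsection{Learning with truncated context}

Consider a model $x^+=f(x,u;\theta)$ with state $x\in\mathbb R^n$ and parameter $\theta\in\mathbb R^o$. Inputs $u_t$ and losses $l_t(x;\theta)$ are given for $t\in\mathcal T=[0,T-1]$, where $l_t$ includes the output map and the target. The training loss is
\begin{equation*}
L(\theta)=\frac1T\sum_{t\in\mathcal T}l_t(x_t;\theta),\quad x_0=0,\quad x_{t+1}=f(x_t,u_t;\theta).
\end{equation*}
Partition $\mathcal T$ into update intervals $\mathcal U=[a,b]$ of equal length $U$. The context of $\mathcal U$ is $\mathcal C=[r,s]=[a-\TP,b+\TF]\cap\mathcal T$. For $t\in\mathcal C$, let
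\begin{align}
\hat x_{t+1}&=f(\hat x_t,u_t;\theta), &\hat x_r&=0,\nonumber\\
\hat p_t&=\nabla_xl_t(\hat x_t;\theta)+\hat A_t^\top\hat p_{t+1}, &\hat p_{s+1}&=0,\label{eq:rec}\\
\hat g_t&=\nabla_\theta l_t(\hat x_t;\theta)+\hat B_t^\top\hat p_{t+1},\nonumber
\end{align}
where $\hat A_t=D_xf$ and $\hat B_t=D_\theta f$ are evaluated at $(\hat x_t,u_t;\theta)$. Symbols without a hat refer to $\mathcal C=\mathcal T$, so that $\nabla L=T^{-1}\sum_tg_t$.

Let $\Gh(\theta)$ be the average of $U^{-1}\sum_{t\in\mathcal U}\hat g_t$ over a mini-batch of $n_{\mathrm b}\geq1$ independent, uniformly drawn update intervals. With a fresh mini-batch at each iteration, training proceeds by
\begin{equation}\label{eq:sgd}
\theta_{i+1}=\theta_i-\eta_i\Gh(\theta_i).
\end{equation}
Given a local minimizer $\theta^*$, we study the averaged gap
\begin{equation*}
\Gamma_N:=\frac1{\tau_N}\sum_{i<N}\eta_i\bigl(L(\theta_i)-L(\theta^*)\bigr),\qquad\tau_N:=\sum_{i<N}\eta_i.
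\end{equation*}

\subsection{Rescalable state channels}

Partition $x=(x^0,x^1,\dots,x^J)$ and $\theta=(v_1,w_1,\dots,v_J,w_J,\psi)$. The vectors $v_j$ and $w_j$ are the input and output weights of channel $x^j$; the blocks $x^0$ and $\psi$ may be empty. For $\kappa\in(0,\infty)^J$, let $S_\kappa$ multiply each $x^j$, $j\ge1$, by $\kappa_j$. Let $P_\kappa$ replace each $(v_j,w_j)$ by $(\kappa_jv_j,w_j/\kappa_j)$. We call $P_\kappa\theta$ a \emph{rescaling} of $\theta$.

\begin{ass}[Rescaling symmetry]\label{ass:sym}
The functions $f$ and $l_t$ are continuously differentiable in $(x,\theta)$ and satisfy, identically,
\begin{align*}
f(S_\kappa x,u;P_\kappa\theta)&=S_\kappa f(x,u;\theta),\\
l_t(S_\kappa x;P_\kappa\theta)&=l_t(x;\theta).
\end{align*}
\end{ass}

For example, this holds for $(x^j)^+=\lambda_jx^j+v_j^\top\tilde u_j$ if the gates $\lambda_j$, the features $\tilde u_j$, and the output are smooth functions of $u$, $\psi$, and $w_1x^1,\dots,w_Jx^J$. This class contains real diagonal state-space layers, also stacked or input-gated, and Wiener--Hammerstein models with real modal blocks.

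Let $X_j\theta$ be the vector with blocks $(v_j,-w_j)$ in channel $j$ and zeros elsewhere. It is the direction of rescaling that channel. The \emph{imbalance} of the channel is $Q_j:=\|v_j\|^2-\|w_j\|^2$.

\section{Theoretical analysis}

After stating the assumptions, we identify the flux, analyze its effect on the iteration, and derive the optimality gap.

\subsection{Preliminary definitions and main assumptions}

Fix $K\ge1$ and $0<\rho<\bar\rho<1$. Let $\mathcal B$ be the closed ball of radius $1/K$ around $\theta^*$, and let $\phi_{t,k}(x;\theta)$ be the state at time $t$ when the model starts from $x$ at time $k$.

\begin{ass}[Decay and regularity]\label{ass:decay}
There is a convex compact set $\mathcal X\subseteq\{\|x\|\le K\}$ containing $0$ such that, for all $(x,\theta)\in\mathcal X\times\mathcal B$ and all times $k\le t$,
\begin{equation*}
f(x,u_t;\theta)\in\mathcal X,\qquad\|D_x\phi_{t,k}(x;\theta)\|\le K\rho^{t-k}.
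\end{equation*}
The derivatives of $f$ and $l_t$ in $(x,\theta)$ of orders one to three are continuous and bounded by $K$ on $\mathcal X\times\mathcal B$.
\end{ass}

This is a locally uniform version of the assumptions in \cite{Schiller2026}, with one more derivative.

\begin{ass}[Nondegenerate minimizer]\label{ass:min}
We have $\nabla L(\theta^*)=0$, and $y^\top\nabla^2L(\theta^*)y\ge\|y\|^2/K$ for all $y$ orthogonal to $X_1\theta^*,\dots,X_J\theta^*$. For each $j$, the norms $\|v_j^*\|$ and $\|w_j^*\|$ lie between $2/K$ and $K$, and
\begin{equation*}
\sigma_{j,+}^2:=\frac{\E\|\Gh_{w_j}(\theta^*)\|^2}{\|v_j^*\|^2},\qquad
\sigma_{j,-}^2:=\frac{\E\|\Gh_{v_j}(\theta^*)\|^2}{\|w_j^*\|^2}
\end{equation*}
are at least $1/K$. Here, subscripts select blocks of $\Gh$.
\end{ass}

Thus, rescaling is the only degeneracy of the minimizer, and sampling noise is present. Define the truncation level
\begin{equation*}
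\epsilon:=(\bar\rho^{\TP}+\bar\rho^{\TF})/U.
\end{equation*}
Unless stated otherwise, $c,C>0$ and all implied constants depend only on $K,\rho,\bar\rho,n,o$, and may change between lines. In particular, they do not depend on $T$, $\TP$, $\TF$, or the learning rates. Assumptions~\ref{ass:sym}--\ref{ass:min} are in force throughout this section, except in the self-contained Lemma~\ref{lem:conf} and Proposition~\ref{prop:white}.

\subsection{Boundary flux}

We need the turnpike estimate of \cite[Thm.~1]{Schiller2026} together with its parameter derivative. The proof follows their argument.

\begin{lem}[Differentiated turnpike]\label{lem:tp}
On $\mathcal B$, the quantities $\Gh$, $D\Gh$, $D^2L$, and $D^3L$ are $O(1)$. The bias $\E\Gh-\nabla L$ and its first derivative are $O(\epsilon)$.
\end{lem}

\begin{proof}
Let $\omega_t=\bar\rho^{t-r}+\bar\rho^{s-t}$, omitting the first term if $r=0$ and the second if $s=T-1$. Since $\omega_k\le\bar\rho^{-|t-k|}\omega_t$, we have $\sum_k\rho^{|t-k|}\omega_k=O(\omega_t)$. Consider a forced linear recursion running forward with matrices $A_t$ or backward with $A_t^\top$. By Assumption~\ref{ass:decay}, its solution is $O(1)$, respectively $O(\omega_t)$, if its forcing and boundary value are. The same holds with $\hat A_t$.

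Let a dot denote differentiation in a unit parameter direction. The first property bounds $p_t$, $\dot x_t$, $\dot p_t$, their hatted versions, and successively the second and third derivatives of $x_t$. This gives the first claim.

By convexity of $\mathcal X$, $\hat x_t-x_t=\phi_{t,r}(0)-\phi_{t,r}(x_r)=O(\omega_t)$. Now subtract the full and truncated recursions for $p$, $\dot x$, and $\dot p$, in this order. Each time, the forcing is bounded by a constant times the differences already estimated. The boundary value is $O(1)$, and it vanishes if the corresponding term of $\omega_t$ is omitted. Hence, all these differences are $O(\omega_t)$, and so are $\hat g_t-g_t$ and its derivative. Averaging over $t\in\mathcal U$ and over $\mathcal U$ gives the second claim.
\end{proof}

The next lemma applies the classical Noether argument to the truncated adjoint system.

\begin{lem}[Flux identity]\label{lem:flux}
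Let $\varphi_j(\theta)$ be the mini-batch average of
\begin{equation}\label{eq:flux}
\frac1U\bigl(\langle\hat p_a^j,\hat x_a^j\rangle-\langle\hat p_{b+1}^j,\hat x_{b+1}^j\rangle\bigr).
\end{equation}
Then $\Gh(P_\kappa\theta)=P_\kappa^{-1}\Gh(\theta)$, and $\varphi_j=-\Gh^\top X_j\theta$ is invariant under rescaling. A step $\theta^+=\theta-\eta\Gh(\theta)$ gives
\begin{equation}\label{eq:Q}
Q_j^+-Q_j=2\eta\varphi_j+\eta^2\bigl(\|\Gh_{v_j}\|^2-\|\Gh_{w_j}\|^2\bigr).
\end{equation}
Moreover, the mean fluxes $\alpha_j:=\E\varphi_j$ satisfy
\begin{equation*}
\bar\alpha:=\max_j\,\sup_{\mathcal B}\,(|\alpha_j|+\|\nabla\alpha_j\|)=O(\epsilon).
\end{equation*}
\end{lem}

\begin{proof}
By Assumption~\ref{ass:sym} and the chain rule, rescaling maps $(\hat x_t,\hat p_t,\hat g_t)$ to $(S_\kappa\hat x_t,S_\kappa^{-1}\hat p_t,P_\kappa^{-1}\hat g_t)$. Let $\Pi_j$ be the projection onto $x^j$. Differentiating Assumption~\ref{ass:sym} in $\kappa_j$ at $\kappa=(1,\dots,1)$ yields
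\begin{align*}
\hat B_tX_j\theta&=\Pi_j\hat x_{t+1}-\hat A_t\Pi_j\hat x_t,\\
\nabla_\theta l_t^\top X_j\theta&=-\nabla_xl_t^\top\Pi_j\hat x_t.
\end{align*}
With \eqref{eq:rec}, we obtain $\hat g_t^\top X_j\theta=\hat p_{t+1}^\top\Pi_j\hat x_{t+1}-\hat p_t^\top\Pi_j\hat x_t$, which telescopes over $\mathcal U$. Expanding the squares in $Q_j^+$ then gives \eqref{eq:Q}. Finally, $L$ is invariant, so $\nabla L^\top X_j\theta=0$. Thus $\alpha_j=-(\E\Gh-\nabla L)^\top X_j\theta$, and Lemma~\ref{lem:tp} applies.
\end{proof}

Each interior cut of the partition occurs twice in the mean of \eqref{eq:flux}, with opposite signs. The interval on its left sees it with a short future, and the interval on its right with a short past. With full context, the two terms cancel.

\begin{rem}[Origin of the flux]
If $\mathcal C=\mathcal U$, then $\hat x_a=\hat p_{b+1}=0$ and the flux vanishes. The exact gradient of a burn-in loss \cite{Schiller2026b} is also orthogonal to $X_j\theta$, because that loss is invariant. The flux thus arises from separating the update interval from its context.
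\end{rem}

\subsection{Local dynamics}

The imbalance will become large, so we need estimates that are uniform under rescaling. Orthogonal changes of coordinates within each block commute with \eqref{eq:sgd}. We may therefore assume that $v_j^*$ and $w_j^*$ are positive multiples of the first unit vector. Write $v_j=(v_{j1},v_j')$ and $w_j=(w_{j1},w_j')$. For $v_{j1},w_{j1}>0$, define $z\in\mathbb R^{d}$, $d=o-J$, and a weight $M_k$ for each entry $z_k$ as follows:
\begin{equation*}
\begin{array}{c|c}
\text{entries of }z&\text{weight }M_k\\ \hline
\log\bigl(v_{j1}w_{j1}/(v_{j1}^*w_{j1}^*)\bigr)&(v_{j1}^{-2}+w_{j1}^{-2})^{-1}\\
v_j'/v_{j1}&v_{j1}^2\\
w_j'/w_{j1}&w_{j1}^2\\
\psi-\psi^*&1
\end{array}
\end{equation*}
The vector $z$ determines $\theta$ up to rescaling. If $\|z\|\le c$, the rescaling with $v_{j1}=v_{j1}^*$ for all $j$ lies within $O(\|z\|)$ of $\theta^*$. Hence, Lemma~\ref{lem:tp} applies to invariant quantities.

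We can write $L(\theta)-L(\theta^*)=\ell(z)$. The Jacobian $Dz(\theta^*)$ is bounded and surjective, and its kernel is spanned by the $X_j\theta^*$. By Assumption~\ref{ass:min}, $H:=\nabla^2\ell(0)$ thus satisfies $cI\preceq H\preceq CI$. For $\|z\|\le c$,
\begin{equation*}
\ell(z)=\tfrac12z^\top Hz+O(\|z\|^3)\asymp\|z\|^2
\end{equation*}
and $\nabla\ell(z)=Hz+O(\|z\|^2)$. In this region $\|v_j\|\|w_j\|\asymp1$, which gives
\begin{equation}\label{eq:sizes}
\begin{aligned}
\|v_j\|^2&=\max\{Q_j,0\}+O(1),\\
\|w_j\|^2&=\max\{-Q_j,0\}+O(1),\\
M_k+1/M_k&=O(1+\|Q\|).
\end{aligned}
\end{equation}
Let $\alpha_j^*:=\alpha_j(\theta^*)$. Define $\chi_j(y):=\sigma_{j,+}^2y$ for $y\ge0$ and $\chi_j(y):=\sigma_{j,-}^2y$ for $y<0$.

\begin{lem}[One update]\label{lem:step}
Let $q=\eta(1+\|Q\|)$ and $\varrho=\|z\|+\epsilon+q$. If $\varrho\le c$, a step with learning rate $\eta$ has the following properties.
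\begin{enumerate}
\item[(a)] We have $z_k^+=z_k-\pi_k\xi_k$, where $\pi_k=\eta/M_k=O(q)$, $\xi=O(1)$, and $\E\xi=Hz+O(\|z\|^2+\epsilon+q)$.
\item[(b)] We have $Q_j^+-Q_j=O(\eta)$ and
\begin{align*}
\eta^{-1}\E[Q_j^+-Q_j]={}&2\alpha_j^*-\eta\chi_j(Q_j)\\
&+O\bigl((\bar\alpha+\eta|Q_j|)\|z\|+\eta\bigr).
\end{align*}
\item[(c)] The function $V=\sum_kM_kz_k^2$ satisfies $V^+-V=O(\eta\varrho)$ and
\begin{align*}
\eta^{-1}\E[V^+-V]={}&\eta\sum_j|\chi_j(Q_j)|-4\ell(z)\\
&+O(\varrho\|z\|^2+\epsilon\|z\|+\varrho q+\eta).
\end{align*}
\end{enumerate}
\end{lem}

\begin{proof}
Consider one channel and omit $j$. Put $\pi^v=\eta/v_1^2$ and $\gamma^v=v_1\Gh_v$, and define $\pi^w,\gamma^w$ likewise. The quantities $\gamma^v$, $\gamma^w$, $\Gh_\psi$, and $\varphi$ are invariant, hence bounded. Let $\zeta=v'/v_1$, and let $z_\circ$ be the logarithmic coordinate. Then $v_1^+=v_1(1-\pi^v\gamma_1^v)>0$ and
\begin{align*}
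\zeta^+&=\zeta-\pi^v\bigl((\gamma^v)'-\gamma_1^v\zeta\bigr)/(1-\pi^v\gamma_1^v),\\
z_\circ^+&=z_\circ+\log(1-\pi^v\gamma_1^v)+\log(1-\pi^w\gamma_1^w).
\end{align*}
The rates $\pi_k$ of these entries are $\pi^v$ and $\pi^v+\pi^w$. Up to $O(q)$, the corresponding entries of $\xi$ are therefore
\begin{equation}\label{eq:xi}
(\gamma^v)'-\gamma_1^v\zeta\quad\text{and}\quad\frac{\pi^v\gamma_1^v+\pi^w\gamma_1^w}{\pi^v+\pi^w}.
\end{equation}
Lemma~\ref{lem:tp} and the chain rule give
\begin{equation*}
\E\gamma^v=\bigl(\partial_{z_\circ}\ell-\zeta^\top\nabla_\zeta\ell,\ \nabla_\zeta\ell\bigr)+O(\epsilon).
\end{equation*}
The block $w$ is analogous, and the remaining entries of $\xi$ are $\Gh_\psi$. This proves (a).

The ratios $\|\Gh_w\|^2/\|v\|^2$ and $\|\Gh_v\|^2/\|w\|^2$ are invariant. Their means are thus $\sigma_\pm^2+O(\|z\|)$, and \eqref{eq:sizes} yields
\begin{equation}\label{eq:moments}
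\begin{aligned}
\E\|\Gh_w\|^2&=\sigma_+^2\max\{Q,0\}+O(1+|Q|\|z\|),\\
\E\|\Gh_v\|^2&=\sigma_-^2\max\{-Q,0\}+O(1+|Q|\|z\|).
\end{aligned}
\end{equation}
Also, $\eta\|\Gh\|^2=O(q)$ and $\alpha(\theta)=\alpha^*+O(\bar\alpha\|z\|)$. Substitution into \eqref{eq:Q} proves (b).

For (c), expand
\begin{equation*}
V^+-V=-2\eta z^\top\xi+\eta\sum_k\pi_k\xi_k^2+\sum_k(M_k^+-M_k)(z_k^+)^2.
\end{equation*}
By (a), the first term has mean $-4\eta\ell(z)+\eta\,O(\|z\|^3+(\epsilon+q)\|z\|)$. For the second term, use
\begin{align*}
\frac{(\pi^v\gamma_1^v+\pi^w\gamma_1^w)^2}{\pi^v+\pi^w}
={}&\pi^v(\gamma_1^v)^2+\pi^w(\gamma_1^w)^2\\
&-\frac{\eta}{v_1^2+w_1^2}(\gamma_1^v-\gamma_1^w)^2,
\end{align*}
whose last summand is $O(\eta)$. Since $\pi^v\|\gamma^v\|^2=\eta\|\Gh_v\|^2$, it follows from \eqref{eq:xi} that
\begin{equation*}
\sum_k\pi_k\xi_k^2=\eta\sum_j\bigl(\|\Gh_{v_j}\|^2+\|\Gh_{w_j}\|^2\bigr)+O(\varrho q+\eta).
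\end{equation*}
By \eqref{eq:moments}, its mean is $\eta\sum_j|\chi_j(Q_j)|+O(\varrho q+\eta)$.

For the third term, $(v_1^+)^2-v_1^2=-2\eta\gamma_1^v+O(\eta q)$, and similarly for $w_1^2$. The weight $M$ of $z_\circ$ changes by
\begin{equation*}
-2\eta\bigl(M^2v_1^{-4}\gamma_1^v+M^2w_1^{-4}\gamma_1^w\bigr)+O(\eta q),
\end{equation*}
where both coefficients are at most one. Hence, $M_k^+-M_k$ is $O(\eta)$ with mean $O(\eta\varrho)$. As $(z_k^+)^2=z_k^2+O(\varrho q)$, the third term has mean $\eta\,O(\varrho\|z\|^2+\varrho q)$. Each of the three terms is $O(\eta\varrho)$, which completes the proof.
\end{proof}

By (a), the model is trained with coordinatewise rates $\pi_k$. These are random and can differ by arbitrarily large factors. The next lemma shows that the iterates nevertheless remain near the minimizer. Its nested thresholds are in the spirit of the deterministic boundedness arguments in \cite{Block1970,Meshulam1996}.

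\begin{lem}[Confinement]\label{lem:conf}
For every $K\ge1$ and dimension $d$, there is $c_0>0$ with the following property. Let $H$ be symmetric with eigenvalues in $[1/K,K]$, let $0<R\le1$, and let $0<\bar\pi\le c_0R^2$. Let $z_i\in\mathbb R^d$ be adapted with $\|z_0\|\le c_0R$. Suppose that, until a stopping time after which $z_i$ is constant,
\begin{gather*}
z_{i+1,k}=z_{i,k}-\pi_{i,k}\xi_{i,k},\\
|\xi_{i,k}|\le K,\qquad\|\E_i\xi_i-Hz_i\|\le c_0R,
\end{gather*}
where $0\le\pi_{i,k}\le\bar\pi$ is known at time $i$. Then, for $N\le e^{c_0R^2/\bar\pi}$,
\begin{equation*}
\mathbb P\Bigl(\max_{i\le N}\|z_i\|>R\Bigr)\le c_0^{-1}e^{-c_0R^2/\bar\pi}.
\end{equation*}
\end{lem}

\begin{proof}
Stop the process also when $\|z_i\|>R$. Set
\begin{equation*}
\Lambda=16K^2+2,\qquad\delta=\frac{R^2}{3K\Lambda^d},\qquad\beta=\frac1{4K^2d\bar\pi}.
\end{equation*}
Choose $c_0$ so that $Kc_0^2R^2\le\delta$, $2K^3\bar\pi\le\delta$, and $c_0R^2/\bar\pi\le\beta\delta$.

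Write $\|y\|_H^2=y^\top Hy$. For $I\subseteq\{1,\dots,d\}$, let $z^I$ be the component of $z$ that is $H$-orthogonal to all vectors supported in $I$. Thus $(Hz^I)_k=0$ for $k\in I$. Define
\begin{equation*}
W_I(z)=\|z^I\|_H^2+\delta\Lambda^{|I|},\qquad F(z)=\sum_Ie^{\beta W_I(z)}.
\end{equation*}
Call $I$ \emph{active} at $z$ if $W_I(z)\ge\max_{I'}W_{I'}(z)-\delta$.

Let $I$ be active, $k\notin I$, and $h_k=(Hz^I)_k$. Comparison with $W_\emptyset$ gives $\|z-z^I\|_H^2\le\delta\Lambda^{|I|}$. Consequently,
\begin{equation}\label{eq:near}
|\E_i\xi_k-h_k|\le\sqrt{K\delta\Lambda^{|I|}}+c_0R\le2\sqrt{K\delta\Lambda^{|I|}}.
\end{equation}
For $y=z^I-z^{I\cup\{k\}}$, comparison with $W_{I\cup\{k\}}$ gives $\|y\|_H^2\ge(\Lambda-2)\delta\Lambda^{|I|}$. Since $y$ is supported in $I\cup\{k\}$,
\begin{equation*}
\|y\|_H^2=y^\top Hz^I=y_kh_k\le\sqrt K\|y\|_H|h_k|.
\end{equation*}
Thus $|h_k|\ge4\sqrt{K\delta\Lambda^{|I|}}$. With \eqref{eq:near}, this yields $h_k\E_i\xi_k\ge h_k^2/2$.

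Let $\Sigma=\sum_{k\notin I}\pi_kh_k^2$ and $Z=-2\sum_{k\notin I}\pi_kh_k\xi_k$. Since $W_I$ depends only on the entries outside $I$, and $h_k^2\ge\delta$,
\begin{equation*}
W_I(z^+)-W_I(z)\le Z+K^3\sum_{k\notin I}\pi_k^2\le Z+\Sigma/2.
\end{equation*}
Here, $\E_iZ\le-\Sigma$, and $Z^2\le4K^2d\bar\pi\Sigma=\Sigma/\beta$ by the Cauchy--Schwarz inequality. Hoeffding's lemma \cite{Hoeffding1963} states that $\E e^{\beta Z}\le e^{\beta\E Z+\beta^2B^2/2}$ if $|Z|\le B$. It gives $\E_ie^{\beta W_I(z^+)}\le e^{\beta W_I(z)}$.

If $I$ is not active, then $e^{\beta W_I(z)}\le e^{-\beta\delta}F(z)$, and $\beta W_I$ changes by $O(\beta\bar\pi)=O(1)$ in one step. Summing over $I$ gives
\begin{equation*}
\E_iF(z_{i+1})\le(1+Ce^{-\beta\delta})F(z_i).
\end{equation*}
Initially, $F\le2^de^{2\beta\delta\Lambda^d}$, whereas $\|z\|>R$ implies $F\ge e^{3\beta\delta\Lambda^d}$. For $N\le e^{\beta\delta}$, Markov's inequality bounds the exit probability by $2^de^Ce^{-\beta\delta}$. Decreasing $c_0$ if necessary completes the proof.
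\end{proof}

\subsection{Optimality gap}

Let $\sigma_j=\sigma_{j,+}$ if $\alpha_j^*\ge0$, and $\sigma_j=\sigma_{j,-}$ otherwise. Define the deterministic sequences
\begin{equation}\label{eq:m}
m_{j,0}=0,\qquad m_{j,i+1}=(1-\sigma_j^2\eta_i^2)m_{j,i}+\eta_i.
\end{equation}
We can now state the main result.

\begin{thm}[Flux formula for the gap]\label{thm:gap}
Under Assumptions~\ref{ass:sym}--\ref{ass:min}, there exist $c,C>0$ such that the following holds. Let $\epsilon\le c$, $\|\theta_0-\theta^*\|\le c$, $\epsilon^2\ge\eta_0\ge\eta_1\ge\dots>0$, and
\begin{equation}\label{eq:horizon}
\tau_N\ge\epsilon^{-2},\qquad N\le\exp(c\,\epsilon^{-1/3}).
\end{equation}
Then, with probability at least $1-\exp(-c\,\epsilon^{-1/3})$, the iteration \eqref{eq:sgd} satisfies
\begin{equation}\label{eq:law}
\biggl|\Gamma_N-\frac12\sum_{j=1}^J|\alpha_j^*|\Bigl(1-\frac{m_{j,N}}{\tau_N}\Bigr)\biggr|\le C\epsilon^{4/3}
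\end{equation}
and
\begin{equation}\label{eq:upper}
0\le\Gamma_N\le C\bigl(\bar\alpha+\epsilon^2+\eta_0\epsilon^{-1/6}\bigr).
\end{equation}
\end{thm}

\begin{proof}
Put $R=\epsilon^{1/3}$. We use the Azuma--Hoeffding inequality \cite{Hoeffding1963} in the following form. If martingale differences satisfy $|\mu_i|\le C\beta_i$ with deterministic $\beta_i$, then
\begin{equation}\label{eq:azuma}
\Bigl|\sum\nolimits_i\mu_i\Bigr|\le\Bigl(R^{-1}\sum\nolimits_i\beta_i^2\Bigr)^{1/2}
\end{equation}
except with probability $2e^{-c'/R}$, where $c'=1/(2C^2)$. Each difference is set to zero once the conditions under which it is bounded have failed. We apply \eqref{eq:azuma} $O(N)$ times and Lemma~\ref{lem:conf} once. For small enough $c$ in \eqref{eq:horizon}, a union bound gives the stated probability. We also use the telescoping estimate
\begin{equation}\label{eq:tele}
\sum_{k<i}y_k\prod_{k<l<i}(1-y_l)\le1\quad\text{for }0\le y_k\le1.
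\end{equation}

\emph{Step 1: Initial convergence.}
Let $i_1$ be the first index with $\tau_{i_1}\ge1/R$. Then $\tau_{i_1}\le2/R$ and $i_1<N$. Suppose that $\|Q_i\|\le\|Q_0\|+1=O(1)$ and $\|z_i\|\le c_1$, where $c_1$ is a small constant. Then all $\pi_k\asymp\eta_i$. Lemma~\ref{lem:step}(a), Taylor's formula, and Young's inequality give
\begin{align}
\E_i\ell(z_{i+1})&\le\ell(z_i)-c\eta_i\|z_i\|^2\nonumber\\
&\quad+C\eta_i(\|z_i\|^3+\epsilon\|z_i\|+\eta_i)\nonumber\\
&\le(1-c_2\eta_i)\ell(z_i)+C\eta_i\epsilon^2\label{eq:descent}
\end{align}
for a constant $c_2>0$. The increments of $\ell$ are $O(\eta_i(\|z_i\|+\eta_i))$. Unroll \eqref{eq:descent} and apply \eqref{eq:azuma}. By \eqref{eq:tele}, the martingale term is $O((\eta_0/R)^{1/2})$, so
\begin{equation}\label{eq:transient}
\ell(z_i)\le e^{-c_2\tau_i}\ell(z_0)+C\epsilon^{5/6}.
\end{equation}
Likewise, for $i\le i_1$, Lemma~\ref{lem:step}(b) and \eqref{eq:azuma} give
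\begin{equation*}
\|Q_i-Q_0\|\le C\epsilon\tau_i+C(\eta_0\tau_i/R)^{1/2}=O(\epsilon^{2/3}).
\end{equation*}
For small $\epsilon$ and $\|\theta_0-\theta^*\|$, the two supposed bounds thus persist by induction up to $i_1$. In particular,
\begin{equation}\label{eq:start}
\|z_{i_1}\|=O(R^{5/4}),\quad Q_{i_1}=O(1),\quad\sum_{i<i_1}\eta_i\ell(z_i)=O(1).
\end{equation}

\emph{Step 2: Evolution of the imbalance.}
Omit the channel index. For $i\ge i_1$, let $\mu_i=Q_{i+1}-\E_iQ_{i+1}$ and
\begin{equation*}
Y_{i_1}=0,\qquad Y_{i+1}=(1-\eta_i^2)Y_i+\mu_i.
\end{equation*}
Let $i_2$ be the first $i\ge i_1$ at which $\|z_i\|>R$, or $|Y_i|>R^{-1/2}$ in some channel. We claim that, in every channel and for $i_1\le i<i_2$,
\begin{equation}\label{eq:track}
|Q_i-2\alpha^*m_i|\le C\bigl(R^{-1/2}+\bar\alpha R\min\{\tau_i,1/\eta_i\}\bigr).
\end{equation}
Monotonicity gives $\eta_k\le\eta_k^2/\eta_i$ for $k<i$. Hence, \eqref{eq:tele} implies $0\le m_i\le\min\{\tau_i,K/\eta_i\}$. The claim at index $i$ therefore yields
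\begin{equation}\label{eq:q}
q_i=O(\bar\alpha+\eta_0R^{-1/2})=O(\epsilon).
\end{equation}
So Lemma~\ref{lem:step} applies at that index, and we may argue by induction.

By \eqref{eq:m}, the sequence $\bar Q_i=2\alpha^*m_i$ satisfies
\begin{equation*}
\bar Q_{i+1}=\bar Q_i+2\eta_i\alpha^*-\eta_i^2\chi(\bar Q_i).
\end{equation*}
Moreover, $\chi(Q_i)-\chi(\bar Q_i)=\varsigma_i(Q_i-\bar Q_i)$ for some $1/K\le\varsigma_i\le C$. For $e_i=Q_i-\bar Q_i-Y_i$, Lemma~\ref{lem:step}(b) gives
\begin{align*}
e_{i+1}={}&(1-\varsigma_i\eta_i^2)e_i+(1-\varsigma_i)\eta_i^2Y_i\\
&+O\bigl(\eta_i\bar\alpha R+\eta_i^2R|Q_i|+\eta_i^2\bigr).
\end{align*}
Now use $\eta_i|Q_i|\le\eta_i(|e_i|+|Y_i|)+2K\bar\alpha$. For small $R$, we obtain
\begin{equation*}
|e_{i+1}|\le\Bigl(1-\frac{\eta_i^2}{2K}\Bigr)|e_i|+C\eta_i^2R^{-1/2}+C\eta_i\bar\alpha R.
\end{equation*}
Since $e_{i_1}=O(1)$, unrolling with \eqref{eq:tele} and $\eta_k\le\eta_k^2/\eta_i$ proves \eqref{eq:track}.

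\emph{Step 3: No exit.}
Apply Lemma~\ref{lem:conf}, with a larger constant in place of $K$, to the process started at $i_1$ and stopped at $i_2$. By \eqref{eq:q}, we may take $\bar\pi=CR^3$. The error in $\E_i\xi_i$ is $O(R^2)$ by Lemma~\ref{lem:step}(a), and \eqref{eq:start} provides the initial condition. The stopped process thus satisfies $\|z_i\|\le R$ for $i_1\le i\le N$, except with probability $Ce^{-c/R}$. Before $i_2$, we also have $\mu_i=O(\eta_i)$. Then \eqref{eq:azuma} and \eqref{eq:tele} give $|Y_i|\le R^{-1/2}$ for $i\le\min\{i_2,N\}$. Hence $i_2>N$.

\emph{Step 4: Summation.}
For $i_1\le i\le N$, we now have $\varrho_i=O(R)$ and, by \eqref{eq:track},
\begin{equation*}
\eta_i|\chi_j(Q_{j,i})|=2|\alpha_j^*|\sigma_j^2\eta_im_{j,i}+O(\bar\alpha R+\eta_0R^{-1/2}).
\end{equation*}
Summing \eqref{eq:m} gives $\sum_{i<N}\sigma_j^2\eta_i^2m_{j,i}=\tau_N-m_{j,N}$. The indices $i<i_1$ contribute at most $\tau_{i_1}$ to this sum, and $|\alpha_j^*|\tau_{i_1}=O(1)$.

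Sum Lemma~\ref{lem:step}(c) over $i_1\le i<N$. By \eqref{eq:sizes} and \eqref{eq:track}, the end terms satisfy $V_{i_1}+V_N=O(1+\bar\alpha R^2\tau_N)$. The martingale differences are $O(\eta_iR)$, so their sum is at most $(R\eta_0\tau_N)^{1/2}\le\epsilon^2\tau_N$ in absolute value. All $O(1)$ terms, including the initial losses in \eqref{eq:start}, are $O(\epsilon^2\tau_N)$. Divide by $\tau_N$, and use $\|z_i\|^2\asymp\ell(z_i)$ and the Cauchy--Schwarz inequality. This yields
\begin{align*}
4\Gamma_N={}&2\sum_j|\alpha_j^*|(1-m_{j,N}/\tau_N)\\
&+O\bigl(R\Gamma_N+\epsilon\sqrt{\Gamma_N}+\bar\alpha R+\eta_0R^{-1/2}+\epsilon^2\bigr).
\end{align*}
Young's inequality and smallness of $R$ give \eqref{eq:upper}. In particular, $\Gamma_N=O(\epsilon)$. Inserting this into the remainder gives \eqref{eq:law}.
\end{proof}

The theorem has a simple interpretation. If $\alpha_j^*>0$, the flux increases $Q_j$ until the noise term in \eqref{eq:Q}, which is the restoring effect of \cite{Ziyin2023,Ziyin2024}, compensates for it. This happens at $\eta\sigma_j^2Q_j=2\alpha_j^*$. Lemma~\ref{lem:step}(c) is a fluctuation--dissipation relation in the sense of \cite{Yaida2019}, and it shows that the channel then adds $\eta\sigma_j^2Q_j/4$ to the loss. Both the learning rate and the noise level cancel.

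This does not contradict \cite[Cor.~3]{Schiller2026}, which concerns a fixed parameter with a small expected update. Nor does it contradict \cite{Ajalloeian2020}, because the smoothness and noise constants grow with the imbalance.

\subsection{Implications for learning}

We first evaluate \eqref{eq:law} for common learning-rate schedules.

\begin{cor}[Learning-rate schedules]\label{cor:rates}
Let the conditions of Theorem~\ref{thm:gap} hold.
\begin{enumerate}
\item If $\eta_i=\eta$ and $\eta^2N\ge\epsilon^{-1/3}$, then, with the probability stated there,
\begin{equation*}
\Gamma_N=\frac12\sum_j|\alpha_j^*|+O(\epsilon^{4/3}).
\end{equation*}
\item Let $\eta_i=\bar\eta(i+i_0)^{-\beta}$ with fixed $\bar\eta>0$ and $0<\beta<1$. As $\epsilon\to0$ and $N/i_0\to\infty$, the factor in \eqref{eq:law} satisfies
\begin{equation*}
1-\frac{m_{j,N}}{\tau_N}=o(1)+
\begin{cases}
1,&\beta<1/2,\\[0.5ex]
\dfrac{2\sigma_j^2\bar\eta^2}{1+2\sigma_j^2\bar\eta^2},&\beta=1/2,\\[2ex]
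0,&\beta>1/2.
\end{cases}
\end{equation*}
\end{enumerate}
\end{cor}

\begin{proof}
In the first case, $m_{j,N}/\tau_N\le K/(\eta^2N)\le K\epsilon^{1/3}$. In the second, $m_{j,N}/\tau_N$ is the $\eta_i$-weighted mean of $\prod_{i<k<N}(1-\sigma_j^2\eta_k^2)$. Under these weights, $y=i/N$ has limiting density $(1-\beta)y^{-\beta}$ on $(0,1)$. In the three cases, the product differs by $o(1)$ from $0$, $y^{\sigma_j^2\bar\eta^2}$, and $1$, respectively. This is locally uniform in $y$ and uniform for $1/K\le\sigma_j^2\le C$. Integration gives the result.
\end{proof}

Both regimes are compatible with \eqref{eq:horizon}, since $1/\eta$, $i_0$, and $N$ can be powers of $1/\epsilon$. The mean flux does not depend on $n_{\mathrm b}$. A smaller constant learning rate or a larger fixed mini-batch thus delays the first-order gap without lowering it. The standard $i^{-1/2}$ schedule retains a fixed fraction of it.

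The gap can instead be removed by weight rebalancing, a known operation for feedforward networks \cite{Stock2019} that needs no model evaluation.

\begin{cor}[Rebalancing]
In the setting of Theorem~\ref{thm:gap}, rescale $\theta$ after every update so that $\|v_j\|=\|w_j\|$ for all $j$. Then $\Gamma_N=O(\epsilon^2)$, with the same probability bound.
\end{cor}

\begin{proof}
Rebalancing leaves $z$ unchanged and sets $Q=0$. Hence, \eqref{eq:descent} and \eqref{eq:transient} hold up to $N$, and $\|z_i\|\le R$ for $i\ge i_1$. Summing \eqref{eq:descent} from $i_1$ and using \eqref{eq:azuma} and \eqref{eq:start} gives $c_2\tau_N\Gamma_N\le C+C\epsilon^2\tau_N+(R\eta_0\tau_N)^{1/2}=O(\epsilon^2\tau_N)$.
\end{proof}

It remains to relate the flux to the two context lengths. Consider the linear model
\begin{equation}\label{eq:lin}
(x^j)^+=\lambda_jx^j+v_j^\top u,\qquad y=\sum_jw_jx^j,
\end{equation}
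with $|\lambda_j|<1$ and $l_t=\frac12\|y-y_t^{\mathrm d}\|^2$. Let the data be $T$ samples of
\begin{equation}\label{eq:data}
y_t^{\mathrm d}=\sum_{k\ge0}h_k^{\mathrm d}u_{t-1-k}+e_t,\qquad\sum_k\|h_k^{\mathrm d}\|<\infty.
\end{equation}
Here, $(u_t)$ and $(e_t)$ are independent, bounded, centered i.i.d.\ sequences, and $u_t$ has identity covariance. Define the impulse-response errors $\Delta_k=\sum_jw_j\lambda_j^kv_j^\top-h_k^{\mathrm d}$, and put
\begin{gather*}
\delta_{j,k}=\lambda_j^kw_j^\top\Delta_kv_j,\qquad\Psi_j(l)=\sum_{i,k\ge0}\delta_{j,l+i+k},\\
\Omega_j(l)=\bigl(\Psi_j(l)-\Psi_j(l+U)\bigr)/U.
\end{gather*}

\begin{prop}[Past--future cancellation]\label{prop:white}
For \eqref{eq:lin}--\eqref{eq:data} with fixed $\TP$, $\TF$, and $U$, almost surely,
\begin{equation}\label{eq:white}
\lim_{T\to\infty}\alpha_j(\theta)=\Omega_j(\TF)-\Omega_j(\TP),
\end{equation}
locally uniformly in $\theta$ together with first derivatives. In particular, the limit vanishes identically if $\TP=\TF$.
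\end{prop}

\begin{proof}
The flux \eqref{eq:flux} is a polynomial in $\theta$ of bounded degree. Apart from boundedly many intervals at the ends of $\mathcal T$, its coefficients form bounded stationary ergodic sequences. By the ergodic theorem, it suffices to compute its expectation over the data. With $\hat y_t=\sum_jw_j\hat x_t^j$, we have
\begin{align*}
\hat x_t^j&=\sum_{0\le i<t-r}\lambda_j^iv_j^\top u_{t-1-i},\\
\hat p_t^j&=\sum_{0\le k\le s-t}\lambda_j^kw_j^\top(\hat y_{t+k}-y_{t+k}^{\mathrm d}).
\end{align*}
Since $t-1-i\ge r$, the product $(\hat y_{t+k}-y^{\mathrm d}_{t+k})u_{t-1-i}^\top$ has expectation $\Delta_{i+k}$. Writing $P=t-r$ and $F=s-t+1$, the expectation of $\hat p_t^j\hat x_t^j$ is therefore
\begin{equation*}
\sum_{i<P,\,k<F}\!\!\delta_{j,i+k}=\Psi_j(0)-\Psi_j(P)-\Psi_j(F)+\Psi_j(P+F).
\end{equation*}
At $t=a$, we have $(P,F)=(\TP,\TF+U)$. At $t=b+1$, we have $(P,F)=(\TP+U,\TF)$. Subtracting and dividing by $U$ gives \eqref{eq:white}.
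\end{proof}

The gradient-error bound contains the sum of the two boundary effects, whereas the leading term of the gap contains their difference. For white inputs, equal context lengths make this difference vanish, whatever the mismatch between the model and the linear system.

\section{Analytical example}

We now verify all assumptions in a case where the flux term dominates. Take \eqref{eq:lin} with one channel, scalar signals, and trainable parameter $\theta=(v,w,\lambda)$. Let $u_t$ and $e_t$ be independent uniform random signs. Fix $U$, $n_{\mathrm b}$, $0.9\le\nu<1$, and $1/2<\rho<\bar\rho\le0.51$. Choose $h^{\mathrm d}$ so that the errors at $\theta^\circ=(1,1,1/2)$ have the generating function
\begin{equation*}
\mathcal D(\zeta):=\sum_{k\ge0}\Delta_k\zeta^k=\frac{(\zeta-1/2)^2}{1-\nu\zeta}.
\end{equation*}
The data-generating system thus has a slow unmodeled pole $\nu$.

\begin{cor}[More context can increase the gap]\label{cor:example}
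Let $\Te=\min\{\TP,\TF\}$ be sufficiently large, $\eta_i=8^{-\Te}$, and $N=128^{\Te}$. Almost surely, for all sufficiently large $T$, Theorem~\ref{thm:gap} applies at a local minimizer $\theta^*$, and $\theta^*\to\theta^\circ$ as $T\to\infty$. For $\|\theta_0-\theta^*\|\le c$ and with the probability stated there,
\begin{align*}
\Gamma_N&=O(\bar\rho^{2\Te})&&\text{if }\TP=\TF,\\
\Gamma_N&\asymp(\nu/2)^{\Te}&&\text{if }\TP\ne\TF.
\end{align*}
The constants depend only on $U$, $n_{\mathrm b}$, $\nu$, $\rho$, and $\bar\rho$.
\end{cor}

\begin{proof}
Assumption~\ref{ass:sym} holds by construction. The data are bounded and $|\lambda|\le\rho$ near $\theta^\circ$, so Assumption~\ref{ass:decay} holds with an interval $\mathcal X$.

By the ergodic theorem and the uniform bound on $D^3L$, the loss converges with two derivatives near $\theta^\circ$ to $\frac12(1+\sum_k\Delta_k^2)$. In the variables $(vw,\lambda)$, the gradient of this limit at $\theta^\circ$ is $(\mathcal D(1/2),\mathcal D'(1/2))=0$. Its Hessian is the Gram matrix of the independent sequences $(2^{-k})_k$ and $(k2^{1-k})_k$, plus $\mathrm{diag}(0,\mathcal D''(1/2))$. It is positive definite because $\mathcal D''(1/2)>0$. Hence, for large $T$, there is a minimizer $\theta^*\to\theta^\circ$ that is uniformly nondegenerate up to rescaling.

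For a single interval at $\theta^\circ$, the update is affine in the noise. The coefficient of $e_a$ in $\Gh_w$ is $-\hat x_a/U$, and that of $e_{a+1}$ in $\Gh_v$ is $-u_a/U$. Both have mean square at least $U^{-2}$. The limits of $\sigma_\pm^2$ are thus at least $1/(n_{\mathrm b}U^2)$. This verifies Assumption~\ref{ass:min}, with $K$ independent of the context lengths.

Since $\epsilon\asymp\bar\rho^{\Te}$, the chosen $\eta_i$ and $N$ satisfy the conditions of Theorem~\ref{thm:gap} and of the first part of Corollary~\ref{cor:rates}. Also, $\eta_0\epsilon^{-1/6}=O(\epsilon^2)$. If $\TP=\TF$, Proposition~\ref{prop:white} gives $\bar\alpha\le\epsilon^2$ for large $T$. The first claim then follows from \eqref{eq:upper}.

For $k\ge2$, we have $\Delta_k=(1-\nu/2)^2\nu^{k-2}$ at $\theta^\circ$. Hence $\Psi(l)=\nu^{-2}(\nu/2)^l$ for $l\ge2$, and
\begin{equation*}
\lim_{T\to\infty}\alpha^*=\frac{1-(\nu/2)^U}{\nu^2U}\bigl((\nu/2)^{\TF}-(\nu/2)^{\TP}\bigr).
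\end{equation*}
For $\TP\neq\TF$, its absolute value is of order $(\nu/2)^{\Te}$. This dominates the remainder in Corollary~\ref{cor:rates}, because $\bar\rho^{4/3}<0.41<\nu/2$.
\end{proof}

For $\nu=0.9$ and $\bar\rho=0.51$, adding one sample to either side of a symmetric context multiplies the gap by at least a constant times $1.7^{\Te}$. This happens although the turnpike bound on the gradient error decreases. Furthermore, $\nu$ can be taken close to $1$ and $\bar\rho$ close to $1/2$. Thus, no bound $\Gamma_N=O(\epsilon^{\gamma})$ with a fixed $\gamma>1$ holds under the conditions of Theorem~\ref{thm:gap}.

\section{Conclusion}

We determined the leading term of the average optimality gap of TBPTT with two-sided context for models with rescalable state channels. Once the imbalance has equilibrated, it is half the total absolute boundary flux, independently of the learning rate and the mini-batch size. Rebalancing gives a second-order gap, and so do equal context lengths for linear models with white inputs. The result is local and holds on the long but finite horizon \eqref{eq:horizon}. It concerns the average loss of plain SGD iterates, and it does not cover adaptive optimizers or checkpoint selection. Models without an exact rescaling symmetry, such as the tanh network used in \cite{Schiller2026}, and models with the full group of similarity transformations remain to be analyzed.

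\end{document}
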